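# From Dominance to One Half: Tight Limits on Buyer Surplus in Robust Satisficing Screening

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A seller who distrusts her reference distribution can use robust optimization (RO) over a Wasserstein ball, or robust satisficing (RS) with a revenue target. Ma, Lu and Long (2026) state that every buyer is at least as well off under RS when the reference has an increasing hazard rate and the target equals the RO revenue guarantee. We determine how much of this comparison holds. **Methodology/results:** The statement fails already for the uniform distribution on $[1/2,1]$. We replace it with a tight bound. At the same calibration and for an $\alpha$-strongly regular reference, every buyer keeps at least a fraction $\min\{\alpha,1/2\}$ of his RO surplus and winning probability. No larger fraction is valid, so an increasing hazard rate guarantees exactly one half and regularity alone guarantees nothing. Among references with continuous, strictly increasing demand elasticity, dominance holds for every target and every positive multiple of the hazard rate if and only if the elasticity is convex. We also find the corresponding limits when RS is compared with its posted-price version. **Managerial implications:** RS extends access to low-valuation buyers, but it can make most buyers worse off. A seller who adopts it on fairness grounds should check the curvature of demand elasticity.

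## 1. Introduction

A monopolist who does not trust her demand estimate must choose a notion of robustness. Under RO, she maximizes worst-case revenue over a ball around a reference distribution. Under RS, she fixes a target and minimizes the worst-case shortfall per unit of distance from the reference. Ma et al. (2026) show that, with the Wasserstein distance, both choices lead to a log-uniform random price. When the target equals the RO guarantee, RS spreads this price over a wider range.

A wider range contains both lower and higher prices, so its effect on buyers is unclear. Theorem 5 of Ma et al. asserts that an increasing hazard rate resolves the trade-off in favor of RS for every buyer. Their numerical examples suggest that the conclusion extends to regular and even irregular references. This paper asks how far it can extend.

Our first contribution is a counterexample to that theorem. For the uniform reference on $[1/2,1]$, the share of buyers who strictly prefer RO tends to one as the target approaches the monopoly revenue. Other references with increasing hazard rates give failures at every ratio of target to monopoly revenue. The characterization of the optimal mechanisms in Ma et al. is unaffected.

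Our second and main contribution is the exact guarantee that survives. We use $\alpha$-strong regularity, which runs from regularity ($\alpha=0$) to an increasing hazard rate ($\alpha=1$). With the target equal to the RO guarantee, the worst-case ratio of a buyer's RS surplus to his RO surplus is
$$\min\{\alpha,\,1/2\}.$$
The two branches have different causes: heavy tails for $\alpha\le 1/2$, and an asymmetric revenue peak for $\alpha\ge 1/2$. For $\alpha\le1/2$, the factor is also tight for expected buyer surplus, trade probability and welfare.

Our third contribution is a condition that restores dominance, namely convexity of the demand elasticity. Among references with continuous, strictly increasing elasticity, it is the weakest sufficient condition that is preserved when the hazard rate is multiplied by a constant.

Finally, Ma et al. prove that, for power references, all buyers weakly prefer the RS mechanism to the best satisficing posted price. We show that power references are the boundary case of this comparison. An increasing hazard rate gives no constant-factor guarantee here.

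Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives the counterexamples and the tight bound. Section 5 gives the conditions for dominance, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

Three streams of research are relevant.

The first is robust screening. Bergemann and Schlag (2011) study how monopoly prices respond to a small amount of ambiguity. Li et al. (2019) and Chen et al. (2024) solve the Wasserstein RO problem. Long et al. (2023) introduce RS, and Rujeerapaiboon et al. (2023) apply it to a monopolist's regret. The closest work is Ma et al. (2026), which to our knowledge is the only earlier comparison of buyer surplus between these RS and RO mechanisms. We take from it the RS mechanism, the reduction of both surplus comparisons to mean prices, and the device of differentiating along iso-revenue levels.

The second stream concerns guarantees under shape restrictions. Cole and Roughgarden (2014) introduce $\alpha$-strong regularity as a refinement of Myerson's (1981) regularity. Generalized Pareto distributions are its standard extremal cases (Cole and Rao 2017, Giannakopoulos et al. 2021), and we use the usual tangent bound for this class. The new step is an inequality between the mean revenue of a log-uniform price and the revenue at one of its quantiles.

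The third stream links the welfare effects of price dispersion to demand curvature, as in the work of Aguirre et al. (2010) and Cowan (2012) on price discrimination. Section 5 is in that spirit, although here the dispersion comes from hedging within one market.

**Notation conventions:** We write $\bar P=1-P$ for a survival function and $x^+=\max\{x,0\}$. "Increasing" and "decreasing" are meant weakly, as in Ma et al.

## 3. Model Setup: One Family of Randomized Prices

A seller offers one item to a buyer with private valuation $v\in[0,1]$. By Myerson (1981), a mechanism can be represented by a random price $\tilde p$. The buyer's winning probability, payment and surplus are
$$q(v)=\mathbb P(\tilde p\le v),\qquad m(v)=\mathbb E[\tilde p\,\mathbf 1(\tilde p\le v)],\qquad U(v)=\mathbb E(v-\tilde p)^+=\int_0^v q(x)\,dx .$$

**Reference distribution.** The reference $P_0$ has mean $\mu_0$ and a density $f$ that is positive on an interval $(\underline v,\bar v)$ and zero elsewhere. Its hazard rate is $h=f/\bar P_0$ and its revenue curve is $R(x)=x\bar P_0(x)$. It is *$\alpha$-strongly regular* if $\varphi(x)=x-1/h(x)$ satisfies
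$$\varphi(y)-\varphi(x)\ge\alpha(y-x)\qquad\text{for }\underline v<x<y<\bar v .$$
Throughout we assume:

**(A)** $R$ is strictly increasing on $[0,p_0]$ and strictly decreasing on $[p_0,\bar v]$, for some $p_0$.

This is automatic when $\alpha>0$ (Lemma A-1). Let $\Pi_0=R(p_0)$.

**RO and RS frameworks.** Let $d(P,P_0)=\int_0^1|\bar P-\bar P_0|\,dx$. For a radius $r\in(0,\mu_0)$, RO maximizes $\inf_{d(P,P_0)\le r}\mathbb E_P[m]$, and its value is $\Pi^*_{RO}(r)$. For a target $\tau\in(0,\Pi_0)$, RS minimizes the fragility $k$ subject to
$$\tau-\mathbb E_P[m]\le k\,d(P,P_0)\quad\text{for all distributions $P$ on $[0,1]$}.$$

For a *level* $c\in(0,\Pi_0)$, let $u_c<w_c$ be the two solutions of $R(x)=c$, and let $k_c=1/\ln(w_c/u_c)$. Let $\tilde p_c$ have density $k_c/x$ on $[u_c,w_c]$, with associated functions $q_c,m_c,U_c$. Define
$$L(c)=\mathbb E[\tilde p_c]=k_c(w_c-u_c),\qquad T(c)=\mathbb E[R(\tilde p_c)]=k_c\int_{u_c}^{w_c}\bar P_0\,dx .$$
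Since $R(u_c)=R(w_c)$, we have
$$\int_{u_c}^{w_c}h\,dx=\ln(w_c/u_c). \tag{1}$$

The next two lemmas restate known results. The appendix includes short proofs.

**Lemma 1 (Optimal Mechanisms; Chen et al. 2024, Ma et al. 2026).** *The map $T$ is a continuous increasing bijection of $(0,\Pi_0)$, and $T(c)>c$. The price $\tilde p_c$ with $c=\Pi^*_{RO}(r)$ is optimal for RO. The price $\tilde p_\pi$ with $T(\pi)=\tau$ is optimal for RS.*

The subscripts RO and RS refer to these two mechanisms, which are the ones Ma et al. compare. They coincide at the target $\tau^{\sf Equiv}(r)=T(\Pi^*_{RO}(r))$. We call the choice $\tau=\Pi^*_{RO}(r)$ the *matched calibration*. We say that RS *dominates* another mechanism if it gives every $v\in[0,1]$ at least as much surplus.

**Lemma 2 (Mean-Price Criterion; Ma et al. 2026).** *Let $\pi<c$. Then $U_\pi\ge U_c$ everywhere if and only if $L(\pi)\le L(c)$. Otherwise, $U_\pi(v)<U_c(v)$ for all $v\ge w_\pi$.*

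## 4. Buyer Surplus Guarantees: RS vs RO Frameworks

### 4.1. Failure of Dominance

**Proposition 1 (An Increasing Hazard Rate Is Not Sufficient).** *Use the matched calibration.*

1. *Let $P_0$ be uniform on $[1/2,1]$, so that $\Pi_0=1/2$. For every $\tau\in[0.49,1/2)$, buyers of $P_0$-mass at least $3/4$ strictly prefer RO. This mass tends to one as $\tau\uparrow1/2$.*
2. *For every $\theta\in(0,1)$, there is a reference with an increasing hazard rate for which RS does not dominate RO at $\tau=\theta\Pi_0$.*

**Example 1 (Uniform Reference on $[1/2,1]$).** Take $\tau=0.11/\ln(5/4)\approx0.493$.

| Mechanism | Price range | Mean price | Surplus at $v=0.6$ |
|---|---|---|---|
| RS | $[0.480,\,0.600]$ | 0.538 | 0.062 |
| RO | $[0.493,\,0.559]$ | 0.525 | 0.075 |

The 80% of buyers with $v\ge0.6$ receive the item under both mechanisms and pay more under RS.

The failure does not depend on the gap in the support. The hazard rates $1/[(1-x)(1+e^{-n(x-1/2)})]$ are smooth, positive and strictly increasing on $[0,1)$. Their distributions converge uniformly to the one above. Hence $u_c,w_c,T$ and $L$ converge locally uniformly in $c$, and the strict inequality between mean prices persists for large $n$.

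The gap in the original argument is in the proof of Lemma A-2 of Ma et al. That proof obtains bounds of the form $1-uh(u)\ge A>0$ and $1-wh(w)\le-B<0$. It then concludes that the quotient of the left-hand sides is at least $-A/B$. This step would require an upper bound on the numerator.

### 4.2. The Tight Guarantee

Although dominance fails, strong regularity limits the loss of every buyer.

**Theorem 1 (Surplus Guarantee).** *Let $P_0$ be $\alpha$-strongly regular with $\alpha\in(0,1]$, and let $\Pi^*_{RO}(r)\le\tau\le\tau^{\sf Equiv}(r)$. Then, for all $v\in[0,1]$,*
$$q_{RS}(v)\ge\min\{\alpha,\tfrac12\}\,q_{RO}(v),\qquad U_{RS}(v)\ge\min\{\alpha,\tfrac12\}\,U_{RO}(v).$$

These bounds are pointwise. They therefore carry over to expected buyer surplus $\mathbb E[U(\tilde v)]$, trade probability $\mathbb E[q(\tilde v)]$ and welfare $\mathbb E[\tilde v q(\tilde v)]$ under *any* true valuation distribution.

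The proof rests on the following inequality.

**Proposition 2 (Quantile–Mean Revenue Inequality).** *Let $P_0$ be $\alpha$-strongly regular with $\alpha\in(0,1/2]$. Let $z=u_c^{1-\alpha}w_c^{\alpha}$ be the $\alpha$-quantile of $\tilde p_c$. If $z\ge p_0$, then $R(z)\ge T(c)$.*

At the RS level, this says that the RS price falls below the highest RO price with probability at least $\alpha$. The next theorem shows that neither branch of the guarantee can be improved.

**Theorem 2 (Tightness).** *Use the matched calibration.*

1. *The infimum of $U_{RS}(v)/U_{RO}(v)$ over uniform references on intervals $[a,1]$, targets, and valuations with $U_{RO}(v)>0$ equals $1/2$.*
2. *For each $\alpha\in(0,1)$, there is a sequence of $\alpha$-strongly regular references and targets, with $\tau/\Pi_0\to0$, that has the following property. When valuations are drawn from the reference, the RS-to-RO ratios of expected buyer surplus, trade probability and welfare all tend to $\alpha$. The ratio of expected revenues tends to $0$, and the ratio of mean prices tends to $\infty$.*

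*Consequently, the factor $\min\{\alpha,1/2\}$ is best possible for every $\alpha\in(0,1]$, and no positive factor holds for all regular references.*

In part 1, revenue rises steeply to its peak and then declines slowly, so almost all of the additional prices used by RS are high. In part 2, a thin Pareto tail leads RS to put probability close to $1-\alpha$ on prices that almost nobody accepts. Letting $\alpha\downarrow0$ shows that, for a regular reference, RS can forgo nearly all the trade that RO would realize.

Mean prices have a different threshold. Their ratio is unbounded for every $\alpha<1$, but bounded at $\alpha=1$.

**Proposition 3 (Mean Prices under an Increasing Hazard Rate).** *If $h$ is increasing and $\tau\le\tau^{\sf Equiv}(r)$, then*
$$\frac{\mathbb E[\tilde p_{RS}]}{\mathbb E[\tilde p_{RO}]}\le\max_{t>0}\frac{(1+t)(1-e^{-t})}{t}\approx1.298 .$$
*The constant is best possible over all such references and pairs $(r,\tau)$.*

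## 5. Conditions for Buyer Surplus Dominance

### 5.1. RS vs RO Mechanisms

Let $\eta(x)=xh(x)$ be the price elasticity of demand. For $s>0$, let $P_0^{(s)}$ have survival function $\bar P_0^{\,s}$, and hence hazard rate $sh$.

**Theorem 3 (Convex Elasticity).** *Suppose that $\eta$ is continuous on $(0,\bar v)$ and strictly increasing on $(\underline v,\bar v)$. The following are equivalent.*

1. *$\eta$ is convex on $(0,\bar v)$.*
2. *For every reference $P_0^{(s)}$, RS dominates RO whenever $\tau\le\tau^{\sf Equiv}(r)$.*
3. *For every reference $P_0^{(s)}$, RS dominates RO at every matched calibration.*

Identity (1) explains why curvature matters. It says that $\mathbb E[\eta(\tilde p_c)]=1$ at every level, a randomized form of the monopolist's unit-elasticity rule. If $\eta$ is convex, spreading the price raises expected elasticity, and the mean price must fall to compensate.

The condition holds whenever $h$ is increasing and convex. It covers the uniform distribution on $[0,1]$ and truncated exponentials. It also covers $P_0(x)=x^a$ for $a\ge1$, where $\eta(x)=a\sum_{j\ge1}x^{ja}$. Thus the conclusion of Ma et al. is correct for these references. Since $\eta(0+)=0$, convexity implies that $h=\eta/x$ is increasing, so the new hypothesis strengthens the original one.

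### 5.2. Optimal vs Posted Pricing Mechanisms

Let PP denote an optimal solution of the RS problem restricted to deterministic prices, at the same target. The relevant quantity is now the elasticity of the density, $\sigma(x)=xf'(x)/f(x)$.

**Theorem 4 (Power References Are the Boundary Case).** *In parts 1 and 2, suppose that $f$ is positive and continuously differentiable on $(0,1)$, and that $R'$ has a single zero there.*

1. *If $\sigma$ is increasing, RS dominates PP at every target.*
2. *If $\sigma$ is decreasing and is not constant on the RS price range, every buyer above that range strictly prefers PP. Hence, among references with decreasing $\sigma$, only power distributions give dominance at every target.*
3. *The infimum of $U_{RS}(v)/U_{PP}(v)$ over uniform references on intervals $[a,1]$, targets, and valuations with $U_{PP}(v)>0$ is zero.*

Power distributions are exactly those with constant $\sigma$. Part 2 applies at every target to truncated exponentials and to $\mathrm{Beta}(a,b)$ with $a\ge1$ and $b>1$. It explains the numerical observation in Example 4 of Ma et al.

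## 6. Concluding Remarks

At the matched calibration, the protection that RS gives buyers depends on the shape of the reference as follows.

| Reference | Guaranteed share of each buyer's RO surplus |
|---|---|
| Convex elasticity | $1$ |
| $\alpha$-strongly regular, $1/2\le\alpha\le1$ | $1/2$, tight |
| $\alpha$-strongly regular, $0<\alpha\le1/2$ | $\alpha$, tight also in expectation |
| Regular | $0$ |

We have not determined two related constants at the matched calibration. One is the worst ratio of expected surplus under the reference when $\alpha>1/2$. The other is the worst ratio of mean prices under an increasing hazard rate.

## Appendix: Technical Proofs

### A.1. Proofs of Lemmas 1 and 2

Since $R>c$ on $(u_c,w_c)$, we have $c<T(c)<\Pi_0$. Lowering the level from $c$ adds only prices with revenue below $c$, so $T$ is strictly increasing. It is continuous by (A). It tends to $0$ as $c\downarrow0$, because $k_c\to0$.

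Let $D(c)=\int_0^1(\bar P_0(x)-c/x)^+dx$. This function decreases continuously and strictly from $\mu_0$ to $0$, and $T(c)=c+k_cD(c)$. For every $P$,
$$\mathbb E_P[m_c]=k_c\int_{u_c}^{w_c}\bar P\,dx\ \ge\ T(c)-k_c\,d(P,P_0).$$
So $\tilde p_c$ guarantees revenue $c$ at radius $D(c)$, and it meets the target $T(c)$ with fragility $k_c$.

The distribution with survival function $\min\{\bar P_0(x),c/x\}$ is at distance $D(c)$ from $P_0$, and no price earns more than $c$ against it. Hence the RO value at radius $D(c)$ is $c$. For the same reason, any fragility $k$ feasible for the target $T(c)$ satisfies $T(c)-c\le kD(c)$, that is, $k\ge k_c$. This proves Lemma 1.

For $\pi<c$, the difference $q_\pi-q_c$ is nonnegative below $u_c$, decreasing on $[u_c,w_c]$, and nonpositive above $w_c$. Thus $U_\pi-U_c$ starts at zero, rises, and then falls. It equals $L(c)-L(\pi)$ for $v\ge w_\pi$. This proves Lemma 2. ∎

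### A.2. Two Auxiliary Facts

The first fact is standard.

**Lemma A-1.** *Let $P_0$ be $\alpha$-strongly regular with $\alpha\in(0,1)$, and let $\lambda=1-\alpha$. Then $G=\bar P_0^{-\lambda}$ is convex on $[0,\bar v)$, and (A) holds.*

*Proof.* Put $g=1/h$. For $x<y$ in the support, strong regularity gives $g(y)\le g(x)+\lambda(y-x)$. Therefore
$$\frac{G(y)}{G(x)}=\exp\Big(\lambda\int_x^y\frac{dt}{g(t)}\Big)\ge1+\frac{\lambda(y-x)}{g(x)}\ge\frac{g(y)}{g(x)} .$$
So the almost-everywhere derivative $G'=\lambda G/g$ is increasing on the support. It is zero below the support, so $G$ is convex.

For $c>0$, the sign of $c-R(x)$ is the sign of the strictly convex function $G(x)-(x/c)^\lambda$. Hence $R$ is strictly quasi-concave on $(0,\bar v)$. Since $R$ is continuous and vanishes at $0$ and $\bar v$, (A) follows. ∎

The classes are nested, so (A) also holds for $\alpha=1$.

**Truncation.** Some examples below are defined on $[0,\infty)$. To move one to $[0,1]$, choose $M$ above $p_0$ and all prices in use. Beyond $M$, replace $\bar P_0$ by its tangent line at $M$ until that line reaches zero. Then $1/h$ is continuous at $M$ and has slope $-1$ afterwards. Strong regularity is therefore preserved, and by (A) the mechanisms in use are unchanged. Rescaling valuations to $[0,1]$ changes none of the ratios we consider.

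### A.3. Proof of Proposition 1

*Part 1.* Here $R(x)=x$ for $x\le1/2$ and $R(x)=2x(1-x)$ for $x\ge1/2$. Put $y=\sqrt{1-2c}$ and $\Lambda=-\ln(1-y)$. Direct calculation gives
$$u_c=\frac{1-y^2}{2},\qquad w_c=\frac{1+y}{2},\qquad L=\frac{y(1+y)}{2\Lambda},\qquad T=\frac{y(2+y)}{4\Lambda}.$$
The derivative $dL/dy$ has the sign of $(1+2y)(1-y)\Lambda-y(1+y)$. Since $\Lambda\ge y+y^2/2$, this expression is at least $y^2(1-3y-2y^2)/2$, which is positive on $(0,1/4]$.

At $y=1/4$ we have $T=9/(64\ln(4/3))<0.49$. So $\tau\ge0.49$ implies $0<y_{RO}<y_{RS}<1/4$, and RS has the strictly higher mean price. By Lemma 2, every buyer with $v\ge(1+y_{RS})/2$ strictly prefers RO. These buyers have mass $1-y_{RS}$, and $y_{RS}\to0$ as $\tau\uparrow1/2$. Example 1 is the case $y_{RS}=1/5$.

*Part 2.* Choose $a\in(0,1)$ with $ae^{1-a}=\theta$, and let $\bar P_0(x)=\min\{1,e^{a-x}\}$. The hazard rate is $\mathbf 1(x>a)$, and $\Pi_0=e^{a-1}$. Take $\tau=a=\theta\Pi_0$.

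Then $u_\tau=a$, and (1) gives $L(\tau)=1$. The RS level satisfies $u_\pi=\pi<a$, so (1) gives
$$L(\pi)=\frac{w_\pi-\pi}{w_\pi-a}>1 .$$
Truncate and apply Lemma 2. ∎

### A.4. Proof of Proposition 2

*Step 1: Normalization.* Put $\lambda=1-\alpha\in[1/2,1)$ and $\Lambda=\ln(w_c/u_c)$. Define
$$u=\frac{u_c}{z}=e^{-\alpha\Lambda},\qquad w=\frac{w_c}{z}=e^{\lambda\Lambda},\qquad G(x)=\Big(\frac{\bar P_0(zx)}{\bar P_0(z)}\Big)^{-\lambda}.$$
By Lemma A-1, $G$ is convex and increasing, with $G(1)=1$. The claim $T(c)\le R(z)$ becomes
$$\int_u^wG(x)^{-1/\lambda}\,dx\le\Lambda . \tag{2}$$

*Step 2: A one-parameter bound.* Note that $R(zx)/R(z)=xG(x)^{-1/\lambda}$. Since $z\ge p_0$, we get $G(x)\ge x^\lambda$ on $[1,w]$. The right derivative $\beta=G'(1+)$ therefore satisfies $\beta\ge\lambda$. Also, $R(u_c)=R(w_c)$ gives
$$G(u)=G(w)(u/w)^\lambda=G(w)/w .$$

Define
$$\ell_b(x)=1+b(x-1),\qquad g_b=\frac{\ell_b(w)}{w}=1-(1-b)\Big(1-\frac1w\Big).$$
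Convexity gives $G\ge\ell_\beta$. Hence $1\ge G(u)\ge g_\beta$, which forces $\beta\le1$. Because $G$ is increasing, $G\ge\max\{g_\beta,\ell_\beta\}$ on $[u,w]$. The left side of (2) is thus at most $I(\beta)$, where
$$I(b)=\int_u^w\max\{g_b,\ell_b(x)\}^{-1/\lambda}\,dx,\qquad b\in[\lambda,1].$$

*Step 3: $I$ is decreasing.* The two terms in the maximum are equal at
$$x_b=1-\frac{1-b}{b}\Big(1-\frac1w\Big)\le1 .$$
The function $t\mapsto(1-e^{-t\Lambda})/t$ is decreasing and $\lambda\ge\alpha$, so
$$1-x_b\le\frac{\alpha}{\lambda}(1-e^{-\lambda\Lambda})\le1-e^{-\alpha\Lambda}=1-u .$$
Thus $x_b\in[u,1]$. Differentiating under the integral gives
$$-\lambda I'(b)=(x_b-u)\Big(1-\frac1w\Big)g_b^{-1-1/\lambda}+\int_{x_b}^w(x-1)\,\ell_b(x)^{-1-1/\lambda}\,dx .$$

The first term is nonnegative. For the second, note that $1+1/\lambda\le3$ and that $\ell_b(x)-1$ has the sign of $x-1$. The integral is therefore at least
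$$\int_{x_b}^w\frac{x-1}{\ell_b(x)^3}\,dx=\left[\frac{(x-1)^2}{2\ell_b(x)^2}\right]_{x_b}^{w}=\frac{(1-1/w)^2}{2g_b^2}\left(1-\Big(\frac{1-b}{b}\Big)^2\right).$$
This is nonnegative because $b\ge\lambda\ge1/2$. Hence $I'\le0$.

*Step 4: The endpoint.* By concavity, $\ell_\lambda(x)\ge x^\lambda$. Consequently
$$I(\beta)\le I(\lambda)\le\int_u^w\frac{dx}{x}=\Lambda ,$$
which proves (2). ∎

### A.5. Proof of Theorem 1

Let $\gamma=\min\{\alpha,1/2\}$, so that $P_0$ is $\gamma$-strongly regular. The RS level $\pi$ and the RO level $c$ satisfy $\pi\le c\le\tau=T(\pi)$.

Let $z$ be the $\gamma$-quantile of $\tilde p_\pi$. If $z<p_0$, then $z<w_c$. Otherwise, Proposition 2 gives $R(z)\ge\tau\ge c$, so again $z\le w_c$. In both cases $q_\pi(w_c)\ge\gamma$.

It follows that $q_\pi-\gamma q_c\ge0$ for $v\ge w_c$. The same holds for $v\le u_c$, where $q_c=0$. On $[u_c,w_c]\subseteq[u_\pi,w_\pi]$, this difference is affine in $\ln v$ and nonnegative at both ends. Hence $q_\pi\ge\gamma q_c$ everywhere, and integration gives $U_\pi\ge\gamma U_c$. ∎

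### A.6. Proof of Theorem 2

*Part 1.* Theorem 1 gives the lower bound. For the upper bound, let $P_0$ be uniform on $[a,1]$ with $1/2<a<2/3$. Then $p_0=\Pi_0=a$. At $a$, the revenue curve has left slope $1$ and right slope $-s$, where $s=(2a-1)/(1-a)\in(0,1)$.

Take the RS level $\pi=a-\delta$ and let $\delta\downarrow0$. Then $u_\pi=a-\delta$ and $w_\pi=a+\delta/s+o(\delta)$. So $(\tilde p_{RS}-a)/\delta$ is bounded and converges in distribution to the uniform law on $[-1,1/s]$.

On either side of $a$, the scaled revenue loss $(a-R(\tilde p_{RS}))/\delta$ is asymptotically uniform on $[0,1]$. Hence $\tau=T(\pi)=a-\delta/2+o(\delta)$. It follows that $(\tilde p_{RO}-a)/\delta$ converges to the uniform law on $[-1/2,1/(2s)]$.

At $v=a+\delta/(2s)$, we obtain
$$\frac{U_{RS}(v)}{\delta}\to\frac{(2s+1)^2}{8s(s+1)},\qquad\frac{U_{RO}(v)}{\delta}\to\frac{s+1}{4s}.$$
The limiting ratio is $(2s+1)^2/(2(s+1)^2)$, which tends to $1/2$ as $a\downarrow1/2$.

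*Part 2.* Let $\lambda=1-\alpha$ and consider the references
$$\bar P_n(x)=\big(1+n(x-1)^+\big)^{-1/\lambda}.$$
For $x>1$, the inverse hazard rate is $\lambda(x-1+1/n)$, so $P_n$ is $\alpha$-strongly regular. The elasticity exceeds one there, so $p_0=\Pi_0=1$. Valuations satisfy $\tilde v\ge1$ and $\mathbb E[\tilde v-1]=\lambda/(\alpha n)\to0$.

Take the RS level $\pi=e^{-n}$, so that $u_\pi=e^{-n}$. For $x\ge1$ we have $x\le1+n(x-1)\le nx$, and therefore
$$n^{-1/\lambda}x^{-\alpha/\lambda}\le R(x)\le x^{-\alpha/\lambda}.$$
Hence $\ln w_\pi=\lambda n/\alpha+O(\ln n)$ and $k_\pi\sim\alpha/n$. Consequently,
$$q_{RS}(v)\to\alpha\ \text{ for each fixed }v>0,\qquad \tau=T(\pi)\sim\frac{\alpha}{n},\qquad L(\pi)\to\infty .$$

For RO, we have $u_\tau=\tau\to0$. Since $R(2)=2(1+n)^{-1/\lambda}=o(\tau)$, we also have $1<w_\tau<2$ for large $n$. Thus $q_{RO}(v)\to1$ for each fixed $v>0$, and $L(\tau)\to0$.

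By bounded convergence, $U_{RS}(1)\to\alpha$ and $U_{RO}(1)\to1$. Each $U$ is $1$-Lipschitz and $\tilde v\to1$ in mean, so the expected surpluses have these same limits. With probability tending to one, $q(\tilde v)$ lies between $q(1)$ and $q(2)$. Trade probability and welfare therefore also tend to $\alpha$ under RS and to $1$ under RO.

Expected revenue is $\tau$ under RS. Under RO it is $T(\tau)\ge(1-\tau)/\ln(2/\tau)$. The ratio tends to zero.

Finally, truncate above $\max\{w_\pi,2\}$. Since $\bar P_n$ is convex there, truncation only lowers $\mathbb E[\tilde v-1]$, so all the limits persist. Each of these references is regular, and letting $\alpha\downarrow0$ proves the last assertion of the theorem. ∎

### A.7. Proof of Proposition 3

The levels satisfy $\pi\le c$. By (1), the average of $h$ on $[u_c,w_c]$ is $1/L(c)$. Monotonicity then gives $h\ge1/L(c)$ on $[w_c,w_\pi]$. Put $t=\ln(w_\pi/u_\pi)$. Using (1) and $u_c\le L(c)$,
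$$t\ge\int_{u_c}^{w_\pi}h\,dx\ge\frac{w_\pi-u_c}{L(c)}\ge\frac{w_\pi}{L(c)}-1 .$$
Therefore
$$L(\pi)=w_\pi\,\frac{1-e^{-t}}{t}\le L(c)\,\frac{(1+t)(1-e^{-t})}{t}.$$

For tightness, take $\bar P_0(x)=\min\{1,e^{1-x}\}$ and $\pi=(1+t)e^{-t}$. Then $u_\pi=\pi$ and $w_\pi=1+t$, so $L(\pi)=(1+t)(1-e^{-t})/t$. As $r\downarrow0$, $L(c)\to p_0=1$. Truncation completes the proof. ∎

### A.8. Proof of Theorem 3

The revenue curve of $P_0^{(s)}$ has derivative $\bar P_0^{\,s}(1-s\eta)$ and vanishes at $0$ and $\bar v$. So it satisfies (A), with its peak at the unique point where $s\eta=1$.

*1 ⇒ 2.* Multiplying $\eta$ by $s$ preserves the hypotheses, so take $s=1$. Drop the subscript $c$. Differentiating $R(u)=R(w)=c$ gives $cu'/u=1/(1-\eta(u))$ and $cw'/w=1/(1-\eta(w))$, where $\eta(u)<1<\eta(w)$.

Let $\chi$ be the affine function that agrees with $\eta$ at $u$ and $w$. Then
$$cL'(c)=k\left[\frac{L-u}{1-\eta(u)}-\frac{w-L}{\eta(w)-1}\right]=\frac{k(w-u)\,(\chi(L)-1)}{(1-\eta(u))(\eta(w)-1)} .$$
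Convexity and (1) give
$$\chi(L)=\mathbb E[\chi(\tilde p_c)]\ge\mathbb E[\eta(\tilde p_c)]=1 .$$
So $L$ is increasing, and Lemma 2 applies.

*2 ⇒ 3.* This holds because $\Pi^*_{RO}(r)<\tau^{\sf Equiv}(r)$.

*3 ⇒ 1.* Suppose that $\eta$ is not convex. Then on some interval $[x_1,x_2]\subset(0,\bar v)$ it exceeds its chord $\chi$ at some point. For small $\kappa>0$, the function
$$\eta(x)-\chi(x)+\kappa(x-x_1)(x-x_2)$$
is zero at the endpoints and positive somewhere. It therefore has an interior maximizer $x_0$. Hence, for some $b$,
$$\eta(x)\le\eta(x_0)+b(x-x_0)-\kappa(x-x_0)^2\qquad\text{on }[x_1,x_2]. \tag{3}$$
Taking $x>x_0$ and using monotonicity shows that $b>0$. Taking $x<x_0$ then shows that $\eta(x_0)>0$.

Use the reference $P_0^{(s)}$ with $s=1/\eta(x_0)$, whose monopoly price is $x_0$. Choose a level $c_0$ whose price range lies in $[x_1,x_2]$. By (1), $\mathbb E[\eta(\tilde p_{c_0})]=\eta(x_0)$. Taking expectations in (3) gives $L(c_0)>x_0$.

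Define $c_{j+1}=T(c_j)$. By Lemma 1, $c_j\uparrow\Pi_0$, so $L(c_j)\to x_0<L(c_0)$. Some $j$ therefore has $L(c_j)>L(c_{j+1})$. At the matched target $\tau=c_{j+1}$, the RS level is $c_j$, and dominance fails by Lemma 2. ∎

### A.9. Proof of Theorem 4

We first locate the posted price, using only (A). By Proposition 3 of Ma et al. and its proof, a price $p$ is feasible with fragility $k$ if and only if
$$\tau\le\rho(p,k):=\mathbb E_{P_0}\big[\min\{p,k(\tilde v-p)^+\}\big]=k\int_p^{(1+1/k)p}\bar P_0\,dx .$$
At an optimal pair $(p,k)$, we have $\rho(p,k)=\max_x\rho(x,k)=\tau$. Otherwise, continuity would allow a smaller $k$.

The first-order condition is $R((1+1/k)p)=R(p)>0$. So $p=u_c<p_0$ and $(1+1/k)p=w_c$ for some level $c$.

Let $S(c)$ be the average of $\bar P_0$ over $[u_c,w_c]$. Then
$$p\,S(c)=\tau=L(\pi)S(\pi). \tag{4}$$
Since $p<L(c)$, we have $T(\pi)=\tau<L(c)S(c)=T(c)$. Hence $\pi<c$.

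If $S(\pi)\ge S(c)$, then (4) gives $L(\pi)\le p$. Jensen's inequality then yields $U_{RS}(v)\ge(v-p)^+$ for all $v$. If $S(\pi)<S(c)$, then $L(\pi)>p$, and every $v\ge w_\pi$ strictly prefers PP. It remains to determine the sign of $S'$.

*Parts 1 and 2.* Define $\psi$ by $\psi(\bar P_0(x))=R'(x)$. Since $R''=-2f-xf'$, we have
$$\psi'(\bar P_0(x))=2+\sigma(x).$$
Thus $\psi$ is concave when $\sigma$ is increasing, and convex when $\sigma$ is decreasing.

At any level, let $\chi$ be the affine function that agrees with $\psi$ at $\bar P_0(w)$ and $\bar P_0(u)$. Using $u'=1/R'(u)>0$ and $w'=1/R'(w)<0$,
$$(w-u)S'=\frac{\bar P_0(w)-S}{R'(w)}-\frac{\bar P_0(u)-S}{R'(u)}=\frac{\bar P_0(u)-\bar P_0(w)}{-R'(u)R'(w)}\,\chi(S).$$
So $S'$ has the sign of $\chi(S)$. Because $\int_u^wR'\,dx=0$,
$$\chi(S)=\frac1{w-u}\int_u^w(\chi-\psi)(\bar P_0(x))\,dx .$$

If $\sigma$ is increasing, then $S'\le0$ at every level, which proves part 1.

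If $\sigma$ is decreasing, then $S'\ge0$ at every level. Moreover, $S'(\pi)>0$ unless $\sigma$ is constant on $[u_\pi,w_\pi]$. This gives the first claim of part 2. The intervals $[u_\pi,w_\pi]$ exhaust $(0,1)$ as $\tau\downarrow0$, so dominance at every target forces $\sigma$ to be constant.

*Part 3.* Use the references and targets from part 1 of the proof of Theorem 2, with $v=a+\delta$. Since $p<p_0=a$, we have $U_{PP}(v)\ge\delta$. The limit law of the RS price gives $U_{RS}(v)/\delta\to2s/(1+s)$. This tends to zero as $a\downarrow1/2$. ∎
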